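# Products of Constrained Gaussians with Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Agakov (2000) showed that maximum-likelihood fitting of a product of $m$ constrained Gaussians (PoCG), with inverse covariance $\beta I+WW^T$, amounts to minor component analysis. We replace the isotropic term $\beta I$ by an unknown matrix $D$, learned together with the weights. The sample covariance is assumed to be non-singular.

In the first part, $D$ ranges over any closed convex cone of positive semi-definite matrices that contains a positive-definite one. We prove that fitting $D$ alone, whitening, and applying the minor component formula loses less than $m/2$ nats per data point against the global maximum, for all data in any dimension $d$. The constant is the best possible for this estimator. The loss is zero for isotropic noise, and at most $m^2/n$ when noise levels are shared by groups of at least $n$ coordinates.

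In the second part, $D$ is diagonal. We show that the maximum log-likelihood per data point can be reached to within any $\varepsilon\in(0,1]$ in $2^{\mathrm{poly}(m/\varepsilon)}d^3$ real arithmetic operations, while accuracy of order $d^{-2}$ is NP-hard even for $m=1$. Principal components behave differently: for factor analysis with one factor, accuracy $d^{1-\delta}$ is already NP-hard for every fixed $\delta>0$.

## 1 Background

> It has long been an axiom of mine that the little things are infinitely the most important.
>
> – Arthur Conan Doyle

### 1.1 Introduction

A product of experts (Hinton, 1999) forms a density by multiplying simpler densities and normalizing. When the experts are Gaussian, their inverse covariances, or *precisions*, add up.

Agakov (2000) studied experts which are spherical except for one contracted direction. He proved that the maximum-likelihood (ML) weights of their product are scaled minor eigenvectors of the sample covariance; see also Williams and Agakov (2002). This is the counterpart of the theorem of Tipping and Bishop (1999) on probabilistic principal component analysis (PPCA). Welling, Agakov and Williams (2003) later combined the two solutions in extreme components analysis.

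All these results assume that the variation left unexplained by the weights is isotropic. The assumption is restrictive when the coordinates have different units or are spatially correlated. For PPCA, allowing a separate noise level in each coordinate gives factor analysis, which is usually fitted by local search.

Here we ask what remains of the minor component solution without isotropy. We show that it stays within a dimension-free distance of the *global* maximum of the likelihood for every convex cone of noise precisions. For diagonal noise, this distance can be made arbitrarily small.

### 1.2 Structure of the Paper

Section 2 treats general noise cones. Section 3 treats diagonal noise and compares the model with factor analysis. Section 4 relates the results to earlier studies. The proofs are in Appendices A–C.

### 1.3 Constrained Gaussians with Anisotropic Noise

Let the $i$th of $m$ experts, $1\le m<d$, be a zero-mean Gaussian in $\mathbb R^d$ with precision $D_i+w_iw_i^T$. The weight $w_i$ is free, and $D_i$ ranges over a convex cone. The product has precision

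$$K=D+WW^T,\qquad D\in\mathcal D,\quad W\in\mathbb R^{d\times m},\tag{1.1}$$

where $\mathcal D$ is the sum of the experts' cones.

We assume only that **$\mathcal D$ is a closed convex cone of positive semi-definite matrices containing a positive-definite matrix**, and call it the *noise cone*. The original PoCG has $\mathcal D=\{\beta I:\beta\ge0\}$. Other examples are the diagonal precisions and the precisions of any Gaussian Markov random field with a given graph.

For $N$ centred points with sample covariance $S$, the log-likelihood is

$$\mathcal L=-\frac N2\big[d\ln2\pi+F(K)\big],\qquad F(K)=\operatorname{tr}(SK)-\ln|K|,\tag{1.2}$$

with $F=\infty$ for singular $K$. A difference of $1$ in $F$ is half a nat per data point.

We assume $S\succ0$, since otherwise a weight in the kernel of $S$ makes $\mathcal L$ unbounded. The sublevel sets of $F$ in $(D,W)$ are then compact, so the minimum

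$$F^*=\min_{D,W}F(D+WW^T)$$

is attained. By continuity, it is also the infimum over models with $D\succ0$.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $x_+=\max(x,0)$, and

$$\varphi(x)=x-1-\ln x\ \ge0.$$

Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 2 PoCG with an Arbitrary Noise Cone

In this section we construct an estimator from one convex problem and one eigenvalue problem, and compare it with the global ML solution.

### 2.1 Motivation

If the noise is known, the weights follow from the isotropic argument by a change of coordinates.

**Lemma 1.** *Let $D\succ0$, and let $D^{1/2}SD^{1/2}$ have eigenvalues $\mu_1\le\dots\le\mu_d$ and orthonormal eigenvectors $v_j$. Then*

$$P(D):=\min_WF(D+WW^T)=F(D)-\sum_{j\le m}\varphi\big(\min(\mu_j,1)\big).\tag{2.1}$$

*The minimum is attained at $w_j=(\mu_j^{-1}-1)_+^{1/2}D^{1/2}v_j$.*

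The difficulty lies in learning $D$. The function $P$ need not be convex, and changing $D$ changes which directions count as minor.

### 2.2 Analytic Parameter Estimation

Let $D_0$ minimize $F$ over $\mathcal D$. This is a strictly convex problem which does not involve the weights. For unrestricted diagonal noise, $D_0=\operatorname{diag}(1/S_{ii})$.

Let $s_1\le\dots\le s_d$ be the eigenvalues of $D_0^{1/2}SD_0^{1/2}$, with orthonormal eigenvectors $u_j$. Put

$$\boxed{\ \beta=\frac{d-m}{\sum_{j>m}s_j},\qquad \hat D=\beta D_0,\qquad \hat w_j=(s_j^{-1}-\beta)^{1/2}D_0^{1/2}u_j\quad(j\le m)\ }\tag{2.2}$$

and $\hat F=F(\hat D+\hat W\hat W^T)$. The weights are real because $\beta^{-1}\ge s_m$.

We measure the ability of the noise to single out one direction by

$$\chi=\max\left\{\frac{\|X\|^2}{\|X\|_F^2}:\ 0\ne X\in D_0^{-1/2}(\operatorname{span}\mathcal D)\,D_0^{-1/2}\right\}.$$

**Theorem 1.** *For every noise cone and every $S\succ0$ the following hold.*

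*(a) If $\mathcal D$ is a ray, then $\hat F=F^*$.*

*(b) In all cases,*

$$\boxed{\ 0\le\hat F-F^*\le\sum_{j\le m}(1-s_j)_+<m\ }\tag{2.3}$$

*(c) Also $\hat F-F^*\le2m^2\chi$. If $8m\chi<1$, every ML solution $(D,W)$ satisfies*

$$\|D_0^{-1/2}DD_0^{-1/2}-I\|\le8m\chi .$$

Part (a) with $\mathcal D=\{\beta I\}$ is Agakov's solution. Parts (b) and (c) require no spectral gap and no assumption that the data follow the model. Lemma 1 and Theorem 1 are proved in Appendices A.1 and A.2.

### 2.3 Properties of the Solution

By *grouped noise* we mean that $\mathcal D$ consists of all non-negative diagonal matrices which are constant on the groups of a given partition of the coordinates. Then $\chi=1/n$, where $n$ is the size of the smallest group, and the loss in $F$ is at most $2m^2/n$.

As another example, take a translation-invariant Markov random field on a discrete torus, with a stencil of $z$ sites. Every $X$ in the span of $\mathcal D$ has absolute row sums at most $\sqrt{z/d}\,\|X\|_F$. Hence $\chi\le\kappa^2z/d$, where $\kappa$ is the condition number of $D_0$. For bounded $m$, $z$ and $\kappa$, the loss tends to zero as $d$ grows.

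The next result shows that both bounds have the right size.

**Proposition 1.** *Fix $m$. For unrestricted diagonal noise, the supremum of $\hat F-F^*$ over $d$ and $S$ equals $m$. For grouped noise with smallest group of size $n>m$, the supremum over $d$, the partition and $S$ is at least $m^2/(2n)$.*

The examples are given in Appendix A.3.

## 3 PoCG with Diagonal Noise

In this section we reduce the loss of Theorem 1 to any prescribed level for diagonal noise, and show what prevents us from removing it altogether.

### 3.1 Motivation

With a free noise level in every coordinate, (1.1) is the inverse-covariance analogue of factor analysis. The estimator (2.2) is then minor component analysis of the correlation matrix. By Proposition 1, improving on it uniformly requires a better choice of the $d$ noise levels. It turns out that only a few of them need to change, and that these can be found without searching all subsets of coordinates.

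### 3.2 Parameter Estimation to Arbitrary Accuracy

We count operations on real numbers, including logarithms and rounding, and charge $O(d^3)$ for a symmetric eigendecomposition.

**Theorem 2.** *Consider grouped noise with any partition, from a single group to $d$ singletons. Given $S\succ0$ and $0<\varepsilon\le1$, a deterministic algorithm finds a positive-definite $D\in\mathcal D$ and weights $W$ with*

$$\boxed{\ F(D+WW^T)\le F^*+\varepsilon\ }$$

*in $2^{\mathrm{poly}(m/\varepsilon)}d^3$ operations. The matrix $D$ differs from $D_0$ in at most $m\lceil14m/\varepsilon\rceil$ entries, and $W$ consists of the minor components of Lemma 1.*

For fixed $m$ and $\varepsilon$, the cost has the same order in $d$ as the isotropic solution. The operation count does not depend on the condition number of $S$. The algorithm is derived in Appendix B.

### 3.3 The Problem of Exact Estimation

In the next two theorems, the input is a positive-definite rational matrix $S$ with unit diagonal.

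**Theorem 3.** *For unrestricted diagonal noise and $m=1$, it is NP-hard to approximate $F^*$ with additive error $d^{-2}$. This holds even if all eigenvalues of $S$ lie in $\{\frac12,1,\frac32\}$.*

Thus, unless P = NP, the exact isotropic formula has no efficiently computable extension to diagonal noise. Nor can the accuracy of Theorem 2 be reached in time polynomial in the input size and $1/\varepsilon$.

### 3.4 PoCG *vs* Factor Analysis

With isotropic noise, the minor and principal solutions mirror each other. With diagonal noise they do not. Let

$$F^*_{FA}=\inf\big\{F\big((\Psi+ww^T)^{-1}\big):\ \Psi\succ0\text{ diagonal},\ w\in\mathbb R^d\big\}.$$

**Theorem 4.** *For every fixed $\delta>0$, it is NP-hard to approximate $F^*_{FA}$ with additive error $d^{1-\delta}$.*

By comparison, one minor component gives error below $1$ for the one-expert PoCG. Theorems 3 and 4 are proved in Appendix C.

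## 4 Conclusions

### 4.1 Relation to Previous Studies

The closest results are the isotropic solutions cited in Section 1.1. Eliminating the weights for fixed noise, as in Lemma 1, is classical in factor analysis (Jöreskog, 1967). Kalaitzis and Lawrence (2012) treat a general known noise covariance. Han, Zhang and Zhang (2016) fit a diagonal plus low-rank precision greedily. To our knowledge, there was no earlier data-independent guarantee against the global maximum at fixed $m$ when anisotropic noise is learned.

Tunçel, Vavasis and Zhou (2022) prove hardness of diagonal plus low-rank decompositions when the rank is part of the input. Theorems 3 and 4 concern the likelihood at rank one.

Several of our tools have precedents:

- Formula (C.2) is Howe's (1955) determinantal description of factor analysis, and (C.1) is its mirror image.
- Thresholding a matrix and working on connected components is used for sparse PCA by Del Pia, Zhou and Zhu (2025).
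- The search for small patterns in graphs of bounded degree follows a standard idea (Seese, 1996).
- Hardness of maximizing a 4-norm under a 2-norm constraint was studied by Barak et al. (2012). We prove the version that we need.

### 4.2 Assumptions and Limitations

Beyond the case of a ray, our guarantees are additive approximations. Theorem 3 shows that this is unavoidable for efficient methods unless P = NP. The factor $2^{\mathrm{poly}(m/\varepsilon)}$ in Theorem 2 is large, and we have neither optimized it nor analysed floating-point error. The estimator (2.2) has no such overhead.

### 4.3 Future Work

We do not know whether Theorem 2 extends to Markov random fields on trees or on graphs of bounded degree. The best dependence on $m$ and $\varepsilon$ is also open.

## Bibliography

Agakov, F. (2000). *Investigations of Gaussian Products-of-Experts Models.* MSc thesis, University of Edinburgh.

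Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.

Del Pia, A., Zhou, D. and Zhu, Y. (2025). Efficient sparse PCA via block-diagonalization. *ICLR*.

Fiedler, M. (1971). Bounds for the determinant of the sum of Hermitian matrices. *Proceedings of the AMS*, 30.

Han, L., Zhang, Y. and Zhang, T. (2016). Fast component pursuit for large-scale inverse covariance estimation. *KDD*.

Hinton, G. (1999). Products of experts. *ICANN*.

Howe, W. G. (1955). *Some Contributions to Factor Analysis.* Oak Ridge National Laboratory.

Jöreskog, K. G. (1967). Some contributions to maximum likelihood factor analysis. *Psychometrika*, 32.

Kalaitzis, A. and Lawrence, N. (2012). Residual component analysis. *ICML*.

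Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.

Seese, D. (1996). Linear time computable problems and first-order descriptions. *Mathematical Structures in Computer Science*, 6.

Tipping, M. and Bishop, C. (1999). Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 61.

Tunçel, L., Vavasis, S. and Zhou, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv preprint.

Welling, M., Agakov, F. and Williams, C. (2003). Extreme components analysis. *NIPS 16*.

Williams, C. and Agakov, F. (2002). Products of Gaussians and probabilistic minor component analysis. *Neural Computation*, 14.

## Appendix A: Analysis of the Minor Component Estimator

We use two classical inequalities. Let $X,Y\succeq0$ have eigenvalues $x_1\le\dots\le x_d$ and $y_1\ge\dots\ge y_d$. Then

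$$\operatorname{tr}(XY)\ge\sum_jx_jy_j,\qquad |X+Y|\le\prod_j(x_j+y_j).\tag{A.1}$$

The first is a form of von Neumann's trace inequality. The second is due to Fiedler (1971).

### A.1 Known Noise and Noise on a Ray

□ Let $p_1\ge\dots\ge p_m\ge0$ be the leading eigenvalues of $D^{-1/2}WW^TD^{-1/2}$. By (A.1),

$$F(D+WW^T)\ge F(D)+\sum_{j\le m}\big[\mu_jp_j-\ln(1+p_j)\big].$$

The $j$th term is smallest at $p_j=(\mu_j^{-1}-1)_+$, where it equals $-\varphi(\min(\mu_j,1))$. The stated weights give equality. This proves Lemma 1.

For the rest of this appendix we whiten the data by $D_0^{1/2}$. This changes $F$ by a constant and makes $D_0=I$. The eigenvalues of $S$ are now the $s_j$.

The matrix $K=bI+WW^T$ has eigenvalues $k_1\ge\dots\ge k_m\ge b=\dots=b$. Hence

$$F(K)\ge\sum_{j\le m}(s_jk_j-\ln k_j)+\sum_{j>m}(s_jb-\ln b).$$

The right side is smallest at $k_j=1/s_j$ and $b=\beta$, and (2.2) attains that value. So (2.2) is optimal among all models with $D$ on the ray through $D_0$. This proves Theorem 1(a). ■

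In particular, $\hat F\le P(I)$ for every noise cone.

### A.2 A Global Lower Bound

□ Since $I$ minimizes $F$ over the convex cone $\mathcal D$, differentiation in the directions $D\in\mathcal D$ and $\pm I$ gives

$$\operatorname{tr}(SD)\ge\operatorname{tr}D\quad(D\in\mathcal D),\qquad\operatorname{tr}S=d.\tag{A.2}$$

Put $t_j=\min(s_j,1)$. Then $P(I)=d-\sum_{j\le m}\varphi(t_j)$.

Take any model with $K=D+WW^T\succ0$. Let $b_1\le\dots\le b_d$ be the eigenvalues of $D$, and let $p_1\ge\dots\ge p_m$ be the leading eigenvalues of $WW^T$. By (A.1), (A.2) and $s_j\ge t_j$,

$$F(K)\ge\sum_{j\le m}\big[b_j+t_jp_j-\ln(b_j+p_j)\big]+\sum_{j>m}(b_j-\ln b_j).$$

The inequality $-\ln x\ge1+\ln t_j-t_jx$ bounds the $j$th bracket below by $(1-t_j)b_j+1+\ln t_j$. Therefore

$$P(I)-F(K)\le\sum_{j\le m}(1-t_j)(1-b_j)-\sum_{j>m}\varphi(b_j).\tag{A.3}$$

Since $b_j\ge0$, $\varphi\ge0$ and $\hat F\le P(I)$, this proves Theorem 1(b).

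For (c) we may assume $m\chi\le\frac12$, as otherwise (b) is stronger. Let $r=\|D-I\|$ and $\tau=\min(r,1)$. The first sum in (A.3) is at most $m\tau$. By the definition of $\chi$,

$$\sum_{j>m}(b_j-1)^2\ge\frac{r^2}{\chi}-mr^2\ge\frac{r^2}{2\chi}.$$

Also $\varphi(b)=\int_1^b\frac{x-1}{x}\,dx\ge\frac{(b-1)^2}{2\max(1,b)}$. Hence the second sum in (A.3) is at least

$$\frac{r^2}{4\chi(1+r)}\ge\frac{\tau^2}{8\chi}.$$

We obtain

$$P(I)-F(K)\le m\tau-\frac{\tau^2}{8\chi}\le2m^2\chi .$$

At an ML solution the left side is non-negative, so $\tau\le8m\chi$. If $8m\chi<1$, then $r=\tau$, which completes (c). ■

### A.3 Sharpness of the Bounds

□ When $D_0=I$, substitution of (2.2) gives

$$\hat F=d+\sum_{j\le m}\ln s_j+(d-m)\ln\frac{d-\sum_{j\le m}s_j}{d-m}.\tag{A.4}$$

*Unrestricted diagonal noise.* Let $x_2,\dots,x_n$ have unit variances and pairwise correlations $\frac12$. Their sum has variance $v=n(n-1)/2$. Let

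$$x_1=c\sum_{i\ge2}x_i+\sqrt\eta\,\xi,\qquad c=\sqrt{(1-\eta)/v},$$

where $\xi$ is independent with unit variance. The resulting correlation matrix has inverse $ww^T$ plus a matrix independent of $\eta$, where $w=\eta^{-1/2}(1,-c,\dots,-c)^T$. As $\eta\to0$, its smallest eigenvalue is asymptotic to $\eta/(1+2/n)$, and the others stay away from zero. The model $\operatorname{diag}(0,1,\dots,1)+ww^T$ has $F=n+\ln\eta$.

Take $m$ independent copies, so that $d=mn$ and $F^*\le d+m\ln\eta$. By (A.4),

$$\liminf_{\eta\to0}(\hat F-F^*)\ge m\Big[(n-1)\ln\frac n{n-1}-\ln\Big(1+\frac2n\Big)\Big].$$

The right side tends to $m$ as $n\to\infty$.

*Grouped noise.* Take two groups, of sizes $n$ and $d-n\ge n$, and a diagonal $S$. In the first group, let $m$ entries equal $\eta<1$ and the rest equal $(n-m\eta)/(n-m)$. In the second group, let all entries equal $1$.

Then $D_0=I$, and the model contains $S^{-1}$, so $F^*=d+\ln|S|$. Letting $\eta\to0$ and then $d\to\infty$ in (A.4) gives

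$$\hat F-F^*\to m+(n-m)\ln\Big(1-\frac mn\Big)\ge\frac{m^2}{2n}.$$

This proves Proposition 1. ■

## Appendix B: The Approximation Algorithm

Rescale each group so that the mean of $S_{ii}$ over the group is $1$. Then $D_0=I$, and $\operatorname{tr}(SX)=\operatorname{tr}X$ for $X\in\mathcal D$. Put

$$k=\lceil14m/\varepsilon\rceil,\qquad n=mk .$$

Call $D\in\mathcal D$ *simple* if its diagonal entries lie in $\{1/k,2/k,\dots,1\}$ and at most $n$ of them differ from $1$. The positions of those entries form its *support*.

### B.1 Only a Few Noise Levels Need to Change

**Lemma 2.** *Some simple matrix $D'$ has $P(D')\le F^*+9m/k$.*

□ Let $(D,W)$ be an ML solution, $K=D+WW^T$ and $C=K^{-1}$. The gradient of $F$ at $K$ is $S-C$. Optimality in $D$ shows that the mean of $C_{ii}$ over each group is at most $1$, with equality on groups where $D$ is positive.

From $D\preceq K$ and $WW^T\preceq K$ we get

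$$D^{1/2}CD^{1/2}\preceq I,\qquad W^TCW\preceq I_m .$$

Averaging the diagonal of the first inequality over each group gives $D\preceq I$. The second gives

$$\operatorname{tr}D=\operatorname{tr}(DC)=d-\operatorname{tr}(W^TCW)\ge d-m.$$

Thus the numbers $1-D_{ii}$ are non-negative and sum to at most $m$.

Round each $D_{ii}$ up to a positive multiple of $1/k$, obtaining $D'=D+E$. An entry remains below $1$ only if $1-D_{ii}\ge1/k$, so $D'$ is simple. Moreover $0\le E_{ii}\le\min(1/k,1-D_{ii})$, so $\|E\|_F^2\le m/k$.

Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,

$$F(K+E)-F(K)\le\operatorname{tr}\big((S-C)E\big)+\tfrac12\|C^{1/2}EC^{1/2}\|_F^2 .$$

Only groups on which $D$ vanishes contribute to the trace. They contain at most $m$ coordinates, so the trace is at most $m/k$.

Write $E=E_1+E_2$, where $E_1$ is the part on the coordinates with $D_{ii}<\frac12$. There are at most $2m$ of these, and they form whole groups. As $k\ge m$,

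$$\|C^{1/2}E_1C^{1/2}\|_F\le\operatorname{tr}(CE_1)\le2m/k\le2\sqrt{m/k}.$$

Next, $E_2=D^{1/2}XD^{1/2}$ for a diagonal $X$ with $\|X\|_F\le2\|E\|_F$. Since $\|C^{1/2}D^{1/2}\|\le1$,

$$\|C^{1/2}E_2C^{1/2}\|_F\le2\sqrt{m/k}.$$

Altogether, $P(D')\le F(K+E)\le F^*+m/k+8m/k$. ■

Trying every simple matrix would put $n$ in the exponent of $d$. The next two sections avoid this.

### B.2 Supports with the Same Pattern

Let $A=S^{-1}$, and let $\nu_j(D)=1/\mu_j$ be the $j$th largest eigenvalue of $D^{-1/2}AD^{-1/2}$. By the min-max principle, $\nu_j$ increases with $A$ and decreases with $D$. For positive-definite $D\in\mathcal D$, (2.1) reads

$$P(D)=d+\sum_i\varphi(D_{ii})-\sum_{j\le m}\varphi\big(\min(1/\nu_j(D),1)\big).\tag{B.1}$$

Each term of the last sum is a non-decreasing, 1-Lipschitz function of $\ln\nu_j$.

Put $\theta=1+1/k$. Round the eigenvalues of $A$ down to even integer powers of $\theta$, keeping the eigenvectors. This gives $\tilde A$ with $\theta^{-2}A\preceq\tilde A\preceq A$ and eigenvalues $a_1\ge\dots\ge a_d$. Define $\tilde\nu_j(D)$ using $\tilde A$ in place of $A$. For simple $D$,

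$$a_j\le\tilde\nu_j(D)\le ka_j .$$

Let $\Lambda$ be the set of odd integer powers of $\theta$ in $\bigcup_{j\le m}[\theta^{-2}a_j,\,ka_j]$. It has $\mathrm{poly}(k)$ elements. For $\lambda\in\Lambda$ put

$$R_\lambda=(I-\tilde A/\lambda)^{-1}.$$

Every eigenvalue of $\tilde A/\lambda$ is an odd power of $\theta$, so

$$\|R_\lambda\|\le(1-\theta^{-1})^{-1}=k+1.\tag{B.2}$$

Set $\omega=1/(2k(k+1))$ and $\zeta=\omega/(2n)$. A *tuple* will mean an ordered list of at most $n$ distinct coordinates, all from groups of size at most $n$. The *pattern* of a tuple $\alpha$ records:

- the principal submatrices $R_\lambda[\alpha]$ for $\lambda\in\Lambda$, with entries rounded towards zero to multiples of $\zeta$;
- the size of the group of each member, and which members share a group.

There are $2^{\mathrm{poly}(k)}$ patterns. If $\alpha$ and $\alpha'$ have the same pattern, then

$$\|R_\lambda[\alpha]-R_\lambda[\alpha']\|\le2n\zeta=\omega.\tag{B.3}$$

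**Lemma 3.** *Let $D$ be simple with non-empty support listed by $\alpha$, and let $\alpha'$ have the same pattern. Form $D'$ by placing the entries of $D[\alpha]$ on $\alpha'$, with ones elsewhere on the diagonal. Then $D'$ is simple and $P(D')\le P(D)+5m/k$.*

□ The group information in the pattern ensures that $\alpha'$ consists of whole groups and that $D'\in\mathcal D$. So $D'$ is simple.

Write $D=I-E_\alpha HE_\alpha^T$, where the columns of $E_\alpha$ are the coordinate vectors of $\alpha$ and $H\succ0$ is diagonal. Let $n_-$ count negative eigenvalues. By Sylvester's law of inertia, the number of $\tilde\nu_j(D)$ above $\lambda$ is $n_-(R_\lambda^{-1}-E_\alpha HE_\alpha^T)$. Taking the two Schur complements of

$$\begin{bmatrix}R_\lambda^{-1}&E_\alpha\\E_\alpha^T&H^{-1}\end{bmatrix}$$

gives

$$\#\{j:\tilde\nu_j(D)>\lambda\}=n_-(R_\lambda)+n_-\big(H^{-1}-R_\lambda[\alpha]\big).\tag{B.4}$$

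This identity uses only $H\succ0$ and $D\succ0$.

Let $H''=(H^{-1}-\omega I)^{-1}$ and $D''=I-E_{\alpha'}H''E_{\alpha'}^T$. Since $H\preceq I$, we have $0\prec H''\preceq H+2\omega I$. Since $D'\succeq I/k$,

$$D''\succeq(1-2\omega k)D'=D'/\theta\succ0 .$$

By (B.3), $(H'')^{-1}-R_\lambda[\alpha']\preceq H^{-1}-R_\lambda[\alpha]$. Applying (B.4) to $D$ and $D''$, we find

$$\tilde\nu_j(D)>\lambda\ \Rightarrow\ \tilde\nu_j(D'')>\lambda\ \Rightarrow\ \tilde\nu_j(D')>\lambda/\theta .$$

For $j\le m$, take for $\lambda$ the largest odd power of $\theta$ strictly below $\tilde\nu_j(D)$. It is at least $\theta^{-2}\tilde\nu_j(D)$ and belongs to $\Lambda$. Hence

$$\nu_j(D')\ge\tilde\nu_j(D')\ge\theta^{-3}\tilde\nu_j(D)\ge\theta^{-5}\nu_j(D).$$

The first sum in (B.1) is the same for $D$ and $D'$. Therefore $P(D')-P(D)\le5m\ln\theta\le5m/k$. ■

### B.3 A Small Set Containing Every Pattern

**Lemma 4.** *In $2^{\mathrm{poly}(k)}d^3$ operations one can find a set $J$ of at most $2^{\mathrm{poly}(k)}$ coordinates such that every tuple has the same pattern as some tuple inside $J$.*

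□ Consider the coordinates in groups of size at most $n$. Join two of them if they share a group, or if the corresponding rounded entry of some $R_\lambda$ is non-zero. By (B.2), a row of $R_\lambda$ has at most $(k+1)^2/\zeta^2$ entries of absolute value at least $\zeta$. So all degrees in this graph are at most

$$g=n+|\Lambda|(k+1)^2/\zeta^2=\mathrm{poly}(k).$$

Call a tuple *connected* if it induces a connected subgraph. A connected set can be grown from any member by adding neighbours. Hence each coordinate belongs to at most $T=n\cdot n!\,(ng)^n=2^{\mathrm{poly}(k)}$ connected tuples.

Enumerate all connected tuples. For each pattern, retain $n(g+1)T+1$ of them, or all of them if there are fewer. Let $J$ be the union of the retained tuples. Its size and the cost of computing it are as claimed.

Now split an arbitrary tuple into connected components, each with its inherited order. If a component was not retained, then $n(g+1)T+1$ tuples with its pattern were. The other components and their neighbours cover at most $n(g+1)$ coordinates, which meet at most $n(g+1)T$ connected tuples. So some retained tuple with the required pattern avoids all these coordinates.

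Substitute this tuple for the component. Between different components, all rounded entries are still zero and no group is shared. The pattern of the whole tuple is therefore unchanged. Treating each component in turn moves the tuple inside $J$. ■

### B.4 Proof of Theorem 2

□ Compute $J$. Evaluate $P(D)$ for every simple $D$ supported in $J$, including $D=I$. Return the best one, with the weights of Lemma 1.

There are at most $(k|J|+1)^n=2^{\mathrm{poly}(k)}$ candidates, and each needs one eigendecomposition. By Lemmas 2–4, the best value is at most $F^*+14m/k\le F^*+\varepsilon$. ■

## Appendix C: Derivation of the Hardness Results

### C.1 Elimination of the Noise

Let $S$ have unit diagonal, let the noise be unrestricted diagonal, and let $m=1$. We claim that

$$d-F^*=\sup_y\ \ln\frac{1+y^TS^{-1}y}{\prod_i(1+y_i^2)},\tag{C.1}$$

$$d-F_{FA}^*=\sup_{y^TS^{-1}y<1}\ \ln\frac{1-y^TS^{-1}y}{\prod_i(1-y_i^2)}.\tag{C.2}$$

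In (C.2), note that $y_i^2\le y^TS^{-1}y$ by the Cauchy–Schwarz inequality.

□ Given $y^TDy=t$, the largest value of $y^TS^{-1}y$ is $t/\mu_1$. Maximizing over $t\ge0$ gives

$$\varphi(\min(\mu_1,1))=\max_y\big[\ln(1+y^TS^{-1}y)-y^TDy\big].$$

Insert this in (2.1) and minimize first over $D$. The minimizer is $D_{ii}=1/(1+y_i^2)$, which gives (C.1).

In factor analysis, put $D=\Psi^{-1}$. The precision is $D^{1/2}(I-pvv^T)D^{1/2}$, with $\|v\|=1$ and $0\le p<1$. Minimizing over $v$ and $p$ gives $F(D)-\varphi(\max(\mu_d,1))$. As before,

$$\varphi(\max(\mu_d,1))=\max_{y^TS^{-1}y<1}\big[y^TDy+\ln(1-y^TS^{-1}y)\big].$$

Minimizing over $D$ now gives $D_{ii}=1/(1-y_i^2)$ and (C.2). ■

### C.2 A Quartic Problem

The following problem, positive 2-in-4 satisfiability, is NP-complete by the dichotomy theorem of Schaefer (1978). We are given quadruples of indices from $\{1,\dots,n\}$, with repetitions allowed. We must decide whether some $z\in\{\pm1\}^n$ sums to zero on every quadruple.

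Let $Z\subset\mathbb R^n$ be the space of real solutions of these equations, and let $Q$ be the orthogonal projector onto $Z$. It is rational and computable in polynomial time. We may assume that $Z\ne\{0\}$ and that $n$ exceeds any fixed constant. Put

$$q(z)=3\|z\|^4-2\sum_pz_p^4,\qquad q^*=\max_{z\in Z,\ \|z\|=1}q(z).$$

**Lemma 5.** *If the instance is satisfiable, $q^*=3-2/n$. Otherwise $q^*\le3-2/n-1/(2n^2)$.*

□ For a unit vector $z$,

$$q(z)=3-\frac2n-2\sum_p\Big(z_p^2-\frac1n\Big)^2,$$

which gives the first claim.

Suppose the instance is unsatisfiable. Let $\sigma\in\{\pm1\}^n$ be a sign vector of a unit $z\in Z$. Some equation, with coefficient vector $c$ of norm at most $4$, has $|c^T\sigma|\ge2$ and $c^Tz=0$. Hence $\|z-\sigma/\sqrt n\|^2\ge1/(4n)$, and

$$\sum_p\Big(z_p^2-\frac1n\Big)^2\ge\frac1n\Big\|z-\frac{\sigma}{\sqrt n}\Big\|^2\ge\frac1{4n^2}.\qquad\blacksquare$$

One can construct in polynomial time a list of $O(n^2)$ vectors $a\in\{\pm1\}^n$ whose coordinates are uniform and 4-wise independent when $a$ is drawn uniformly from the list (Alon, Babai and Itai, 1986). Writing $\langle\cdot\rangle$ for the average over the list, we have

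$$\langle(a^Tz)^2\rangle=\|z\|^2,\qquad\langle(a^Tz)^4\rangle=q(z).\tag{C.3}$$

In both reductions we repeat the whole list several times and call the resulting length $d/2$.

### C.3 Proof of Theorem 3

□ Choose $n^5\le d=O(n^5)$, and let the rows of $B$ be the vectors of the list. By (C.3), $\Pi=(2/d)BQB^T$ is an orthogonal projector. Put

$$S=\begin{bmatrix}I&-\Pi/2\\-\Pi/2&I\end{bmatrix}.$$

This matrix has unit diagonal and eigenvalues in $\{\frac12,1,\frac32\}$. Let $V$ be its eigenspace for $\frac12$. The unit vectors of $V$ are $u=(Bz,Bz)/\sqrt d$, with $z\in Z$ and $\|z\|=1$. They satisfy

$$u_i^2\le\rho:=n/d,\qquad\sum_iu_i^4=q(z)/d\le\rho .$$

We show that

$$d-F^*=\ln2-\frac12+\frac{q^*}{8d}+O(\rho^2).\tag{C.4}$$

*Lower bound.* Take $y=u/\sqrt2$ in (C.1), with $q(z)=q^*$. The numerator is $2$, and $\sum_i\ln(1+y_i^2)=\frac12-\frac{q^*}{8d}+O(\rho^2)$.

*Upper bound.* For each $y$ there is a unit $u\in V$ with $y^TS^{-1}y\le\|y\|^2+(u^Ty)^2$. It therefore suffices to fix a unit $u\in V$ and bound

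$$\Phi(y)=\frac{1+\|y\|^2+(u^Ty)^2}{\prod_i(1+y_i^2)}.$$

We have $\Phi(u/\sqrt2)\ge2e^{-1/2}>6/5$.

The set where $\Phi\ge6/5$ is bounded. Otherwise it contains a sequence in which one fixed coordinate, say $y_1$, is largest in absolute value and tends to infinity. The numerator is at most $2d(1+y_1^2)$, so the other coordinates stay bounded. Then $\limsup\Phi\le1+u_1^2<6/5$, a contradiction.

Thus $\Phi$ has a maximizer $y$. Put $t=\|y\|^2$ and $c=u^Ty$, so that $c^2\le t$. Stationarity gives

$$y_i=c\,u_i\,\frac{1+y_i^2}{t+c^2-y_i^2}.\tag{C.5}$$

The denominator is positive: indeed, $\Phi(y)\ge6/5$ and $\prod_i(1+y_i^2)\ge1+t$ imply $c^2\ge(1+t)/5$. This also shows that the fraction in (C.5) is at most $5$. Hence $y_i^2\le25\rho t\le t/2$, and

$$\prod_i(1+y_i^2)\ge1+t+\tfrac12\Big(t^2-\sum_iy_i^4\Big)\ge1+t+\frac{t^2}4 .$$

The numerator of $\Phi$ is at most $1+2t$, so $t\le4$.

Now $y_i^2=O(\rho)$ and $t+c^2\ge\frac15$. By (C.5), $y_i=\kappa u_i(1+O(\rho))$ with $\kappa=c/(t+c^2)$ independent of $i$. Consequently $\sum_iy_i^4=t^2\sum_iu_i^4+O(\rho^2)$. Using $\ln(1+x)\ge x-x^2/2$,

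$$\ln\Phi(y)\le\ln(1+2t)-t+\frac{t^2q^*}{2d}+O(\rho^2).$$

For $0\le t\le4$,

$$\ln(1+2t)-t\le\ln2-\tfrac12-\tfrac2{81}\big(t-\tfrac12\big)^2,\qquad\frac{t^2q^*}{2d}\le\frac{q^*}{8d}+3\rho\,\big|t-\tfrac12\big|.$$

The two terms involving $t-\frac12$ sum to at most $O(\rho^2)$. This proves (C.4).

By Lemma 5, the main terms of (C.4) for satisfiable and unsatisfiable instances differ by at least $1/(16dn^2)$. Since $d\ge n^5$, both $\rho^2$ and $d^{-2}$ are $o(1/(dn^2))$. An approximation of $F^*$ to within $d^{-2}$ therefore decides the instance. ■

### C.4 Proof of Theorem 4

□ We may assume $\delta\le\frac12$. Put $\gamma=n^{-6}$ and $Q'=I-Q$, and choose $d\ge n^{15/\delta}$ polynomial in $n$. For each $a$ in the list, form two vectors

$$l_{a,\pm}=\sqrt\gamma\,\big(\sqrt2\,Qa+Q'a,\ \pm Q'a\big)\in\mathbb R^{2n}.$$

Each has squared norm $2\gamma n\le1/100$. Let these $d$ vectors be the rows $l_i$ of $L$, and put

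$$S=\sigma^2I+LL^T,\qquad\sigma^2=1-2\gamma n .$$

This is a positive-definite rational matrix with unit diagonal.

Let $f(x)=-\ln(1-x^2)$ and $M=\max_{\|z\|\le1}\sum_if(l_i^Tz)$. We first show that

$$d-F^*_{FA}=M+O(\sqrt d).\tag{C.6}$$

For the lower bound, take a maximizer $z$ and put $y=(1-1/d)Lz$ in (C.2). Since $L^TS^{-1}L\preceq I$, we have $\ln(1-y^TS^{-1}y)\ge-\ln d$. Also $\sum_if(y_i)\ge M-O(1)$.

For the upper bound, let $t=y^TS^{-1}y<1$. Put $e=\sigma S^{-1}y$ and $z=L^TS^{-1}y$. Then

$$y=\sigma e+Lz,\qquad\|e\|^2+\|z\|^2=t .$$

At most one index has $|e_i|>3/4$. For that index, $f(y_i)+\ln(1-t)\le0$, because $y_i^2\le t$. For all other indices $|y_i|\le0.85$, so $f(y_i)\le f(l_i^Tz)+O(|e_i|)$. Since $f\ge0$, $\ln(1-t)\le0$ and $\sum_i|e_i|\le\sqrt d$, (C.6) follows.

It remains to evaluate $M$. For $z=(z_1,z_2)$ in the unit ball, put $r^2=1-\|Qz_1\|^2$. Then $l_{a,\pm}^Tz=\sqrt\gamma\,a^Tv_\pm$, where

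$$v_\pm=\sqrt2\,Qz_1+Q'z_1\pm Q'z_2 .$$

The mean of $\|v_+\|^2$ and $\|v_-\|^2$ is at most $2-r^2$. Moreover $\|v_\pm-\sqrt2\,Qz_1\|\le\sqrt2\,r$. On the ball of radius $3$, the function $q$ has a Lipschitz constant independent of $n$, so $q(v_\pm)\le4q^*+O(r)$.

By (C.3) and $f(x)=x^2+x^4/2+O(x^6)$,

$$\frac1d\sum_if(l_i^Tz)\le2\gamma-\gamma r^2+2\gamma^2q^*+O(\gamma^2r)+O(\gamma^3n^3).$$

The terms involving $r$ sum to at most $O(\gamma^3)$. Taking $z_2=0$ and a unit $z_1\in Z$ with $q(z_1)=q^*$ gives the matching lower bound. Together with (C.6), this yields

$$d-F_{FA}^*=d\,(2\gamma+2\gamma^2q^*)+O(dn^{-15}+\sqrt d).$$

By Lemma 5, the main terms for satisfiable and unsatisfiable instances differ by at least $dn^{-14}$. Since $\sqrt d\le d^{1-\delta}\le dn^{-15}$, an approximation to within $d^{1-\delta}$ decides the instance. ■
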